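# THE FAILURE SETS OF THE SUM THEOREM FOR SLICE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

The standard theorems on slice convergence of a parametrised sum $f_v+g_v$ of convex functions require a qualification that is uniform in $v$. We determine what survives without it, assuming that the summands are slice continuous at every parameter and that the sums are proper. If the Attouch–Brézis condition holds at each point of a Baire parameter space, then in any Banach space the sum is slice continuous on a dense open set. For parameters in $[0,1]$ and a separable infinite-dimensional Banach space $X$, we identify exactly the sets on which continuity can fail. Under the Attouch–Brézis condition they are the nowhere dense $F_\sigma$ sets. If the difference of the domains is only required to generate a dense cone, they are the meagre $F_\sigma$ sets when $X$ is reflexive, all $F_\sigma$ sets when $X$ is non-reflexive with separable dual, and all analytic sets when $X^*$ is non-separable.

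## 1. INTRODUCTION

Slice convergence plays in a general Banach space the part that Mosco convergence plays in a reflexive one [2, 3]. It is preserved by conjugation and allows finite-dimensional approximation, but it does not pass easily through addition. For epi-distance convergence an interiority condition on the limit functions is enough (see [3], and [4] for refinements). The sum theorems for slice convergence due to Lahrache [9], Penot [11] (in the form given in [13, Corollary 4.4]), and El Hajioui and Mentagui [5] ask instead for a condition that holds uniformly along the approximating families.

Wenczel and Eberhard [13, Theorem 4.11] placed the uniformity on the recession cones of one summand. Let $X$ be a Banach space, and suppose that $f_v$ and $g_v$ slice converge to $f_w$ and $g_w$ as $v\to w$ in a topological space $W$. They proved that $f_v+g_v$ slice converges to $f_w+g_w$ under three assumptions. First, for some compact $H$ and some $r>0$,
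$$B(0,r)\subset \operatorname{rec} g_v-H\quad\text{for all } v \text{ near } w. \tag{1.1}$$
The other two concern only the limit pair:
$$\operatorname{cone}(\operatorname{dom} f_w-\operatorname{dom} g_w)\ \text{ is dense in } X, \tag{1.2}$$
$$\text{the weak}^*\text{ and strong lower closures of } f_w^*\,\square\, g_w^* \text{ coincide.} \tag{1.3}$$
Condition (1.3) is automatic in reflexive spaces. It also follows from the Attouch–Brézis condition
$$\operatorname{cone}(\operatorname{dom} f_w-\operatorname{dom} g_w)\ \text{ is a closed subspace of } X. \tag{1.4}$$
Two sequences of hyperplanes in $l^2$ ([3, Exercise 8.1.6], reproduced in [13]) show that (1.1) cannot simply be deleted.

That example has a single bad parameter. In a parametrised problem the data are usually continuous at every parameter, and one may hope that the theorem then remains true for most $w$ with no uniformity at all. In this paper we find exactly how far this is so. We assume that $f_v$ and $g_v$ are slice continuous throughout $W$ and have proper sums. The *failure set* is the set of $w$ at which $f_v+g_v$ is not slice continuous.

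In Section 3 we show that if (1.4) holds at every point of a Baire space $W$, then the failure set is nowhere dense. This is true in every Banach space. Section 4 contains the constructions, which lead to a complete classification (Theorem 4.8) when $W=[0,1]$ and $X$ is separable and infinite-dimensional. With the conditions imposed at every parameter, the possible failure sets are:

1. under (1.4), the nowhere dense $F_\sigma$ sets;
2. under (1.2) and (1.3), the meagre $F_\sigma$ sets;
3. under (1.2) alone, the meagre $F_\sigma$ sets if $X$ is reflexive, all $F_\sigma$ sets if $X$ is non-reflexive and $X^*$ is separable, and all analytic sets if $X^*$ is non-separable.

Thus in every separable non-reflexive Banach space the sum theorem can fail at all parameters at once. In $l^1$ the failure set need not be Borel, and the theorem can fail along every non-trivial convergent sequence of parameters, even when the sums are Mosco continuous everywhere. The data that produce this behaviour are very regular. In cases 2 and 3 we use the indicators of two bounded closed convex sets, one fixed and the other translated along a parabola. Section 5 gives an explicit problem in $l^1$ whose optimal value is, up to a constant, Dirichlet's function.

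The meagreness in case 2 is essentially Fort's theorem [6] combined with [13, Lemma 4.10], and we claim no novelty for it. The examples in case 1 are a parametrised form of the hyperplanes mentioned above. Those in case 3 use the sequences of James [7] and a variant of Stegall's tree construction [12]. To our knowledge, Theorem 3.2 and the classification are new.

## 2. PRELIMINARIES

Throughout, $X$ and $Z$ are real Banach spaces, $W$ is a topological space and $I=[0,1]$. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, and $B(0,r)$, $\overline B(0,r)$ for the open and closed balls. The indicator and support functions of a set $A$ are $\delta_A$ and $S(A,\cdot)$, and $\operatorname{cone}A=\bigcup_{\lambda>0}\lambda A$.

A subset of $I$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Equivalently, it is the projection of a Borel subset of $I\times K$ for some compact metrisable $K$.

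**DEFINITION 2.1:** Let $\{C_v\}_{v\in W}$ be nonempty closed convex subsets of $Z$. At a point $w$, the family is

1. *lower continuous* if $d(z,C_v)\to0$ as $v\to w$, for every $z\in C_w$;
2. *upper slice continuous* if every closed bounded convex set at positive distance from $C_w$ is at positive distance from $C_v$ for all $v$ near $w$;
3. *slice continuous* if it has both properties.

These terms are applied to families in $\Gamma(X)$ through their epigraphs in $X\times\mathbb R$.

The following reformulation is standard.

**LEMMA 2.1.** *The family $\{C_v\}$ is upper slice continuous at $w$ if and only if*
$$\limsup_\alpha\,\langle z_\alpha,z^*\rangle\le S(C_w,z^*) \tag{2.1}$$
*whenever $z^*\in Z^*$, $v_\alpha\to w$, and $z_\alpha\in C_{v_\alpha}$ is a bounded net. In that case each function $v\mapsto d(z,C_v)$ is lower semicontinuous at $w$.*

PROOF: If $S(C_w,z^*)<b$, the set $\{z\in\overline B(0,R):\langle z,z^*\rangle\ge b\}$ is empty or at positive distance from $C_w$. Upper slice continuity therefore gives (2.1).

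Conversely, let a closed bounded convex set $A$ have distance $\gamma>0$ from $C_w$. Separation gives a unit functional $z^*$ with $z^*\ge S(C_w,z^*)+\gamma$ on $A$. For $0<\gamma'<\gamma$, the points within $\gamma'$ of $A$ form a bounded set on which $z^*\ge S(C_w,z^*)+\gamma-\gamma'$. By (2.1), this set misses $C_v$ for $v$ near $w$. Taking $A=\{z\}$ gives the last assertion. ∎

**REMARK 2.1.** When $W$ is metrisable, sequences suffice in (2.1). Each of the two continuities holds for $\{C_v\}$ exactly when it holds for $\{\delta_{C_v}\}$. Continuity in the Hausdorff metric implies slice continuity. Finally, since
$$d(z,\ker\phi)=|\langle z,\phi\rangle|/\|\phi\|\qquad(\phi\ne0), \tag{2.2}$$
the kernels of a norm-continuous family of nonzero functionals are slice continuous.

**DEFINITION 2.2:** Two families $\{f_v\}_{v\in W}$ and $\{g_v\}_{v\in W}$ in $\Gamma(X)$ form an *admissible pair* if both are slice continuous at every point and every $f_v+g_v$ is proper. The *failure set* of the pair consists of the points at which $\{f_v+g_v\}$ is not slice continuous.

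We shall use four known results.

**LEMMA 2.2.**

1. [1] *If (1.4) holds, then $(f_w+g_w)^*=f_w^*\,\square\,g_w^*$. In particular (1.3) holds.*
2. [13, Lemma 4.12] *If $f_w+g_w$ is proper and the bounded subsets of $\operatorname{dom}f_w$ are relatively weakly compact, then (1.3) holds.*
3. [13, Lemma 4.10] *If an admissible pair satisfies (1.3) at $w$, then $\{f_v+g_v\}$ is upper slice continuous at $w$.*
4. [8] *If $P,Q\subset X$ are closed, bounded and convex, and $P-Q$ lies in a closed subspace $L$, then $P-Q$ and its closure have the same interior relative to $L$.*

In the last item, the result of [8] applies because $P-Q$ contains the sum of every convex series of its elements.

## 3. SUM THEOREMS WITHOUT UNIFORMITY

We first show that a qualification which holds at every parameter is automatically uniform on large sets. For an admissible pair, put
$$L_v=\operatorname{cone}(\operatorname{dom}f_v-\operatorname{dom}g_v),$$
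$$P_n(v)=\{f_v\le n\}\cap\overline B(0,n),\qquad Q_n(v)=\{g_v\le n\}\cap\overline B(0,n),$$
$$W_n=\{v\in W:\ L_v\cap B(0,1/n)\subset P_n(v)-Q_n(v)\}.$$

**LEMMA 3.1.** *If an admissible pair satisfies (1.4) at every point, then $W=\bigcup_nW_n$ and $\overline{W_n}\subset W_{n+1}$.*

PROOF: Fix $v$. The convex sets $G_n=P_n(v)-Q_n(v)$ increase, contain $0$ for large $n$, and satisfy $L_v=\bigcup_n nG_n$. By Baire's theorem, some $\overline{G_m}$ has an interior point $y$ relative to $L_v$. We have $-y/k\in G_k$ for some $k\ge m$. Hence $0$ is interior to $\overline{G_k}$, and so to $G_k$ by Lemma 2.2(4). Thus $v\in W_n$ for large $n$.

Now let $v_\alpha\to w$ with $v_\alpha\in W_n$, and let $y\in L_w\cap B(0,1/n)$. Write $y=\lambda(a-b)$ with $\lambda>0$, $a\in\operatorname{dom}f_w$ and $b\in\operatorname{dom}g_w$. Lower continuity, applied at $a$ and $b$, gives $y_\alpha\in L_{v_\alpha}$ with $y_\alpha\to y$. Eventually $\|y_\alpha\|<1/n$, so that
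$$y_\alpha=p_\alpha-q_\alpha,\qquad p_\alpha\in P_n(v_\alpha),\quad q_\alpha\in Q_n(v_\alpha).$$

Fix $x^*\in X^*$ and $\varepsilon>0$. Along a subnet, $\langle p_\alpha,x^*\rangle$ converges to some $r$, and then $\langle q_\alpha,x^*\rangle\to r-\langle y,x^*\rangle$. The closed bounded convex set
$$\{(p,n):\ \|p\|\le n,\ \langle p,x^*\rangle\ge r-\varepsilon\}$$
eventually meets $\operatorname{epi}f_{v_\alpha}$. By upper slice continuity it has distance zero from $\operatorname{epi}f_w$. Hence some $p\in P_{n+1}(w)$ has $\langle p,x^*\rangle>r-2\varepsilon$. In the same way, some $q\in Q_{n+1}(w)$ has $\langle q,x^*\rangle<r-\langle y,x^*\rangle+2\varepsilon$. Therefore
$$\langle y,x^*\rangle\le S\big(P_{n+1}(w)-Q_{n+1}(w),x^*\big)+4\varepsilon .$$
Since $x^*$ and $\varepsilon$ are arbitrary, $L_w\cap B(0,1/n)$ lies in the closure of $P_{n+1}(w)-Q_{n+1}(w)$. Lemma 2.2(4) now gives $w\in W_{n+1}$. ∎

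**THEOREM 3.2.** *Let $X$ be any Banach space, and let an admissible pair satisfy (1.4) at every point of $W$. Then $W$ is a countable union of closed sets, relative to each of which $\{f_v+g_v\}$ is slice continuous. If $W$ is a Baire space, the failure set is nowhere dense.*

PROOF: The sum is upper slice continuous everywhere, by Lemma 2.2(1) and (3). We prove lower continuity relative to $W_n$ by the usual convex combination argument.

Let $v\to w$ in $W_n$, and let $x\in\operatorname{dom}(f_w+g_w)$. Choose $a_v\in\operatorname{dom}f_v$ and $b_v\in\operatorname{dom}g_v$, both tending to $x$, with
$$\limsup f_v(a_v)\le f_w(x),\qquad \limsup g_v(b_v)\le g_w(x).$$
Put $t_v=2n\|a_v-b_v\|$, so that $t_v\to0$. Since $b_v-a_v\in L_v$, we can write $b_v-a_v=t_v(p_v-q_v)$ with $p_v\in P_n(v)$ and $q_v\in Q_n(v)$. The points
$$x_v=\frac{a_v+t_vp_v}{1+t_v}=\frac{b_v+t_vq_v}{1+t_v}$$
tend to $x$, and by convexity
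$$(f_v+g_v)(x_v)\le\frac{f_v(a_v)+g_v(b_v)+2nt_v}{1+t_v}.$$
The upper limit of the right side is at most $(f_w+g_w)(x)$, as required.

By Lemma 3.1, the sets $\overline{W_n}$ form the desired cover. If $W$ is Baire, the union of their interiors is a dense open set, and it is disjoint from the failure set. ∎

The other restrictions on a failure set do not depend on the family being a sum.

**LEMMA 3.3.** *Let $Z$ be separable, let $\{C_v\}_{v\in I}$ be any family of nonempty closed convex subsets of $Z$, and let $E$ be the set of points where it is not slice continuous. Then:*

1. *$E$ is analytic;*
2. *if $Z^*$ is separable, $E$ is an $F_\sigma$ set;*
3. *if the family is upper slice continuous everywhere, $E$ is a meagre $F_\sigma$ set.*

PROOF: Let $(z_k)$ be dense in $Z$. Let $G$ be the set of common continuity points of the functions $d_k(v)=d(z_k,C_v)$; it is a $G_\delta$ set. Slice continuity at $w$ implies $w\in G$, and $w\in G$ implies lower continuity at $w$.

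In case 3 we therefore have $E=I\setminus G$. Each $d_k$ is lower semicontinuous by Lemma 2.1, so its discontinuities form a meagre $F_\sigma$ set. This proves 3.

In general, upper slice continuity fails at $w$ if and only if there are $z^*$ in the closed dual unit ball $K$, rationals $a<b$, and $R\in\mathbb N$ such that:

(i) $\langle z,z^*\rangle\le a$ for all $z\in C_w\cap B(0,R+1)$;

(ii) for each $n$ there are $v$ with $|v-w|<1/n$ and $z\in C_v\cap\overline B(0,R)$ such that $\langle z,z^*\rangle>b$.

Necessity follows from Lemma 2.1. For sufficiency, note that $\{z\in\overline B(0,R):\langle z,z^*\rangle\ge b\}$ has distance at least $\min\{1,b-a\}$ from $C_w$ by (i), and meets $C_v$ for $v$ arbitrarily near $w$ by (ii).

Give $K$ the weak\* topology, in which it is compact and metrisable, and fix $a,b,R$. By lower continuity on $G$, condition (i) defines a closed set of pairs $(w,z^*)$ in $G\times K$. Condition (ii) defines a $G_\delta$ set. Hence $E\cap G$ is the projection of a Borel set, and $E=(I\setminus G)\cup(E\cap G)$ is analytic.

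Suppose that $Z^*$ is separable. Only bounded $z$ occur in (i) and (ii), so after adjusting $a$ and $b$ we may take $z^*$ from a countable norm-dense subset of $K$. For fixed $z^*,a,b,R$, the two conditions define a relatively closed subset of $G$. Thus $I\setminus E$ is a $G_\delta$ subset of $G$, and hence of $I$. ∎

## 4. SUMS WITH A PRESCRIBED FAILURE SET

We now show that all the bounds of Section 3 are attained. Up to Corollary 4.9, $X$ is separable and infinite-dimensional and $W=I$. We begin with subspaces.

**LEMMA 4.1.** *Let $Z$ be separable and infinite-dimensional, and let $z_0\in Z$. There is a path $\beta:[1,\infty)\to Z^*$, affine on each interval $[k,k+1]$, such that $\frac15\le\|\beta(t)\|\le1$, $\langle z_0,\beta(t)\rangle=0$, and $\beta(t)\to0$ weak\* as $t\to\infty$.*

PROOF: Let $(u_k)$ be dense in $Z$. Choose recursively a unit functional $\beta(k)$ vanishing at $z_0,\dots,z_{k-1},u_1,\dots,u_k$, and a unit vector $z_k$ with $\langle z_k,\beta(k)\rangle\ge\frac12$. Interpolate affinely. Only the lower bound needs checking, and for $0\le s\le1$ we have
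$$\|\beta(k+s)\|\ge\max\{(1-s)/2,\ 2s-1\}\ge\tfrac15.\qquad∎$$

**THEOREM 4.2.** *Let $M\subset X$ be a closed subspace of infinite dimension and codimension. Let $F\subset I$ be nonempty, closed and nowhere dense, and let $E\subset F$ be an $F_\sigma$ set. There is a slice continuous family $\{N_v\}$ such that:*

1. *$N_v=X$ for $v\in F$, and $N_v$ is a closed linear hyperplane for $v\notin F$;*
2. *$M+N_v=X$ for every $v$;*
3. *$\{M\cap N_v\}$ fails to be slice continuous exactly on $E$.*

PROOF: We first construct a continuous $r:I\setminus F\to[0,1]$ such that, for $w\in F$,
$$\limsup_{v\to w}r(v)>0\iff w\in E. \tag{4.1}$$
If $E$ is empty, take $r=0$. Otherwise write $E=\bigcup_{n\ge1}E_n$ with each $E_n$ nonempty and closed. For each $k$, choose a finite subset of $I\setminus F$ within Hausdorff distance $1/k$ of $E_n$, and let $H_n$ be the union of these finite sets. Then $\overline{H_n}\cap F=E_n$. Put
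$$r(v)=\sum_{n\ge1}2^{-n}\frac{d(v,F)}{d(v,F)+d(v,H_n)}.$$
We have $r\ge2^{-n}$ on $H_n$, while every term tends to zero as $v\to w\in F\setminus E$. This gives (4.1).

Fix $x_0\in M$ and $x_0^*\in X^*$ with $\|x_0\|=\|x_0^*\|=\langle x_0,x_0^*\rangle=1$. Lemma 4.1 applied to $X/M$ gives a path $\alpha$ in $M^\perp$. Applied to $M$ and $x_0$, it gives a path $\beta$ in $M^*$. By extending each $\beta(k)$ with the same norm and interpolating, we regard $\beta$ as a path in the unit ball of $X^*$. For $v\notin F$, define
$$t=1/d(v,F),\qquad b_v=r(v)x_0^*+\beta(t),\qquad \phi_v=\alpha(t)+t^{-1}b_v,\qquad N_v=\ker\phi_v .$$
For $v\in F$, put $N_v=X$.

The restriction $b_v|_M$ is nonzero: it takes the value $r(v)$ at $x_0$, and it equals $\beta(t)|_M$ if $r(v)=0$. Since $\phi_v|_M=t^{-1}b_v|_M$, it follows that $M+N_v=X$ and $M\cap N_v=\ker(b_v|_M)$. By Remark 2.1, both $\{N_v\}$ and $\{M\cap N_v\}$ are slice continuous off $F$.

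Let $w\in F$. Both families are upper slice continuous at $w$, because they take their largest value there. As $v\to w$ outside $F$, we have $\phi_v\to0$ weak\* and $\liminf\|\phi_v\|\ge\frac15$. So $\{N_v\}$ is lower continuous at $w$ by (2.2). Also, for $x\in M$ and $v\notin F$,
$$d(x,M\cap N_v)=|\langle x,b_v\rangle|\,/\,\|b_v|_M\| .$$
If $w\notin E$, then $r(v)\to0$ and this distance tends to zero. If $w\in E$, then $d(x_0,M\cap N_v)\ge r(v)/2$ does not tend to zero. ∎

The remaining examples come from one construction. It uses an upper semicontinuity known as Cesari's property (Q); see [10].

**DEFINITION 4.1:** Let $Y\subset X$ be a closed subspace of infinite codimension. A *(Q)-family* in $Y$ consists of closed convex sets $D_v$, $v\in I$, with $0\in D_v\subset Y\cap\overline B(0,2)$, such that for all $w$
$$D_w=\bigcap_{\varepsilon>0}\ \overline{\operatorname{conv}}\bigcup_{|v-w|<\varepsilon}D_v. \tag{4.2}$$

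**REMARK 4.1.** Let $\rho:I\to[0,2]$ be upper semicontinuous, let each $\phi_j:I\to X^*$ be norm-continuous, and let $c_j\ge0$. Then
$$D_v=\{x\in Y:\ \|x\|\le\rho(v),\ \langle x,\phi_j(v)\rangle\le c_j\text{ for all }j\}$$
is a (Q)-family. Indeed, each inequality defining $D_w$ holds on the closed convex hull in (4.2), up to an error that tends to zero with $\varepsilon$.

**LEMMA 4.3.** *Let $\{D_v\}$ be a (Q)-family in $Y$. There are bounded closed convex sets $A_1,A_2\subset X$ and a parabola $y(v)=vz_1+v^2z_2$ in $X$ such that, for every $v\in I$,*
$$A_1\cap(A_2-y(v))=D_v$$
*and $\operatorname{cone}\big(A_1-(A_2-y(v))\big)$ is dense. If $Y$ is finite-dimensional, then $A_1$ is compact.*

PROOF: By separability there is a compact, convex, symmetric set $H$ with dense span. Put $A_1=(Y\cap\overline B(0,2))+H$. The image of $\operatorname{span}A_1$ in $X/Y$ is $\sigma$-compact, so it has infinite codimension by Baire's theorem. Choose $z_1,z_2$ linearly independent modulo $\operatorname{span}A_1$, and put
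$$A_2=\overline{\operatorname{conv}}\bigcup_{v\in I}\big(D_v+y(v)\big).$$
Clearly $D_w\subset A_1\cap(A_2-y(w))$. In particular $0\in A_2-y(w)$, so the cone in the statement contains $\operatorname{span}A_1$ and is dense.

Conversely, let $x\in A_1\cap(A_2-y(w))$. Then
$$x+y(w)=\lim_k\sum_i\lambda_{ki}\big(d_{ki}+y(v_{ki})\big),$$
where the sums are convex combinations and $d_{ki}\in D_{v_{ki}}$. Along a subsequence, $\sum_i\lambda_{ki}v_{ki}\to m_1$ and $\sum_i\lambda_{ki}v_{ki}^2\to m_2$. Then $\sum_i\lambda_{ki}d_{ki}$ converges to some $a\in A_1$, and
$$x-a=(m_1-w)z_1+(m_2-w^2)z_2 .$$
The choice of $z_1,z_2$ forces $m_1=w$, $m_2=w^2$ and $x=a$. Consequently
$$\sum_i\lambda_{ki}(v_{ki}-w)^2\to0.$$
For each $\varepsilon>0$, the terms with $|v_{ki}-w|\ge\varepsilon$ therefore have total weight tending to zero. Replacing the corresponding $d_{ki}$ by $0\in D_w$ does not change the limit $a$. So $x$ belongs to the right side of (4.2), which is $D_w$. ∎

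It remains to construct (Q)-families with given discontinuities. For an $F_\sigma$ set $E=\bigcup_{n\ge1}E_n$, with each $E_n$ closed, define
$$\rho(v)=\max\{2^{-n}:v\in E_n\}\quad(v\in E),\qquad \rho(v)=0\quad(v\notin E). \tag{4.3}$$
This function is upper semicontinuous. In particular, $\rho(v)\to0$ as $v\to w\notin E$.

**LEMMA 4.4.** *Every meagre $F_\sigma$ set $E\subset I$ is the set of slice discontinuities of a (Q)-family in a one-dimensional subspace.*

PROOF: Fix a unit vector $x_0$ and put $D_v=\{tx_0:|t|\le\rho(v)\}$. This family is Hausdorff continuous at each point outside $E$. Since $I\setminus E$ is dense, it is not lower continuous at any point of $E$. ∎

Let $\theta$ be Thomae's function on $I$. Thus $\theta(p/q)=1/q$ for a fraction in lowest terms, and $\theta(v)=0$ for irrational $v$. Since $\theta$ is upper semicontinuous, the continuous functions
$$\theta_m(v)=\sup_{u\in I}\big(\theta(u)-(m-1)|u-v|\big),\qquad m\ge1,$$
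decrease from $\theta_1=1$ to $\theta$. The functions $a_n=\theta_n-\theta_{n+1}$ are continuous and nonnegative, and
$$\sum_{n\ge m}a_n=\theta_m-\theta. \tag{4.4}$$

**LEMMA 4.5.** *If $X$ is not reflexive, every $F_\sigma$ set $E\subset I$ is the set of slice discontinuities of a (Q)-family.*

PROOF: By a theorem of James [7], there are vectors $x_n\in\overline B(0,1)$ and a bounded sequence of functionals $x_m^*$, indexed from $0$, such that
$$\langle x_n,x_m^*\rangle=1\ \text{ if } m\le n,\qquad \langle x_n,x_m^*\rangle=0\ \text{ if } m>n.$$
The independent functionals $x_{2k+1}^*-x_{2k+2}^*$ vanish on every $x_{2n}$. Keeping only the even indices and relabelling, we may therefore assume that $Y=\overline{\operatorname{span}}\{x_n\}$ has infinite codimension. Note that $\langle x,x_m^*\rangle\to0$ for every $x\in Y$.

With $\rho$ as in (4.3), put
$$D_v=\{x\in Y:\ \|x\|\le\rho(v),\ \langle x,x_m^*\rangle=\theta_m(v)\langle x,x_1^*\rangle\text{ for all }m\ge1\}.$$
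This is a (Q)-family by Remark 4.1. At each $w\notin E$ it converges to $D_w=\{0\}$ in the Hausdorff metric.

If $v$ is rational and $x\in D_v$, then letting $m\to\infty$ gives $\theta(v)\langle x,x_1^*\rangle=0$. So $x_1^*$ vanishes on $D_v$. If $v$ is irrational, (4.4) shows that
$$u_v=\rho(v)\sum_{n\ge1}a_n(v)x_n\in D_v,\qquad \langle u_v,x_1^*\rangle=\rho(v).$$

Suppose the family were slice continuous at some $w\in E$. The set $D_w$ contains the nonzero vector $\rho(w)x_0$, so lower continuity gives $\rho\ge c>0$ near $w$. Lower continuity along rational parameters gives $S(D_w,x_1^*)=0$. The points $u_v$, for irrational $v\to w$, now contradict (2.1). ∎

To go beyond $F_\sigma$ sets we replace James' sequence by a tree. Let $T$ be the set of finite sequences of natural numbers, including the empty one. We write $|s|$ for the length of $s$, and $s\preceq t$ when $s$ is an initial segment of $t$. The next lemma is a variant of the construction in [12].

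**LEMMA 4.6.** *If $X^*$ is non-separable, there are $x_s\in\overline B(0,1)$ and a bounded family $x_s^*\in X^*$, $s\in T$, such that $Y=\overline{\operatorname{span}}\{x_s\}$ has infinite codimension and*
$$\langle x_s,x_t^*\rangle=1\ \text{ if } s\preceq t,\qquad \langle x_s,x_t^*\rangle=0\ \text{ otherwise.} \tag{4.5}$$

PROOF: For some $\varepsilon>0$, the dual unit ball contains an uncountable set $\Omega$ of nonzero functionals whose mutual distances exceed $5\varepsilon$. The ball is weak\* second countable. After discarding countably many points, we may assume that no point of $\Omega$ is weak\* isolated in $\Omega$.

Enumerate $T$ so that each node follows its parent. We choose $x_t$, $x_t^*$ and $y_t^*\in\Omega$ recursively, with $\|x_t^*-y_t^*\|<\varepsilon$ and with (4.5) valid for the nodes chosen so far. To start, take $x_\emptyset^*=y_\emptyset^*\in\Omega$ and any $x_\emptyset$ with $\langle x_\emptyset,x_\emptyset^*\rangle=1$.

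Let $t$ be the next node and $r$ its parent. Let $F$ and $G$ be the spans of the $x_s$ and of the $x_s^*$ already chosen. Take distinct $\omega_k\in\Omega$ tending weak\* to $y_r^*$. By the Hahn–Banach theorem there are $e_k^*$ agreeing with $\omega_k-y_r^*$ on $F$, with $\|e_k^*\|\to0$. The functionals
$$u_k^*=x_r^*+\omega_k-y_r^*-e_k^*$$
agree with $x_r^*$ on $F$. For large $k$ they satisfy $\|u_k^*-\omega_k\|<\varepsilon$, so they are bounded and more than $3\varepsilon$ apart. As $G$ is finite-dimensional, one of these has $d(u_k^*,G)>\varepsilon$. Put $x_t^*=u_k^*$ and $y_t^*=\omega_k$.

The distance $d(x_t^*,G)$ is the norm of $x_t^*$ on the common kernel of $G$. That kernel therefore contains $x_t$ with $\|x_t\|\le1/\varepsilon$ and $\langle x_t,x_t^*\rangle=1$. This preserves (4.5). When the recursion is complete, a common rescaling gives $\|x_s\|\le1$.

Finally, keep only the sequences whose entries are all even; they form a copy of $T$. The independent functionals $x_{(k)}^*-x_\emptyset^*$, for $k$ odd, vanish on all the vectors kept. So their closed span has infinite codimension. ∎

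**LEMMA 4.7.** *Let $X^*$ be non-separable and let $E\subset I$ be analytic. There is a (Q)-family $\{D_v\}$ such that:*

1. *it is lower continuous everywhere;*
2. *it is slice continuous at every $w\notin E$;*
3. *for each $w\in E$ there is $x^*\in X^*$ with $S(D_w,x^*)\le1$ and $S(D_v,x^*)\ge2$ for all $v\ne w$.*

PROOF: If $E$ is empty, take $D_v=\{0\}$. Otherwise let $\pi:\mathbb N^{\mathbb N}\to E$ be a continuous surjection, and take $x_s$, $x_s^*$ and $Y$ from Lemma 4.6.

Let $K=T\cup\mathbb N^{\mathbb N}$. Identifying $t\in K$ with the set of its finite initial segments makes $K$ a closed subset of $\{0,1\}^T$. So $K$ is compact, and each set $\{t:s\preceq t\}$ with $s\in T$ is open and closed. For infinite $t$, let $x_t^*\in Y^*$ be the weak\* limit on $Y$ of the $x_s^*$ as $s$ runs along $t$. Then (4.5) holds for all $t\in K$. By boundedness and density, $t\mapsto\langle x,x_t^*\rangle$ is continuous on $K$ for each $x\in Y$.

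For $s\in T$, put $E_s=\{\pi(\sigma):\sigma\in\mathbb N^{\mathbb N},\ s\preceq\sigma\}$, and define
$$\psi_s(v)=\big(1-|s|\,d(v,E_s)\big)^+,\qquad b(v,t)=\inf\{\psi_s(v):s\in T,\ s\preceq t\}.$$
The $\psi_s$ are continuous and decrease as $s$ is extended. Hence $b$ is upper semicontinuous on $I\times K$, and $b(v,t)=\psi_t(v)$ for finite $t$.

For infinite $t$ we have $b(\pi(t),t)=1$. If $v\ne\pi(t)$, continuity of $\pi$ gives $\psi_s(v)=0$ for all long enough $s\preceq t$, and so $b(v,t)=0$.

For $x\in Y$, define
$$p_v(x)=\max_{t\in K}\,b(v,t)\langle x,x_t^*\rangle^+=\sup_{s\in T}\,\psi_s(v)\langle x,x_s^*\rangle^+ .$$
The two expressions agree because the term for an infinite $t$ is the limit of the terms for its initial segments. Put
$$D_v=\{x\in Y:\ \|x\|\le2,\ p_v(x)\le1\}.$$
By the second expression and Remark 4.1, this is a (Q)-family.

*Proof of 1.* By the first expression and compactness of $K$, the function $v\mapsto p_v(x)$ is upper semicontinuous. If $x\in D_w$, then $x/\max\{1,p_v(x)\}$ belongs to $D_v$ and tends to $x$ as $v\to w$.

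*Proof of 2.* Let $w\notin E$ and $v_k\to w$. Suppose that $y_k\in D_{v_k}$ and $\langle y_k,x^*\rangle\ge c$ for all $k$. By Lemma 2.1 it suffices to show that $S(D_w,x^*)\ge c$.

On the compact set
$$J=\{(\lambda,t)\in[0,1]\times K:\ \lambda\le b(w,t)\},$$
consider the uniformly bounded continuous functions
$$h_k(\lambda,t)=\big(\lambda\langle y_k,x_t^*\rangle-1\big)^+.$$
They tend to zero pointwise. Indeed, if $t$ is infinite then $\lambda=0$, because $w\notin E$. If $t$ is finite, then
$$\lambda\langle y_k,x_t^*\rangle\le\psi_t(w)\langle y_k,x_t^*\rangle^+\le1+2\|x_t^*\|\,|\psi_t(w)-\psi_t(v_k)|\longrightarrow1 .$$
By dominated convergence, $h_k\to0$ weakly in $C(J)$.

Given $\varepsilon>0$, Mazur's theorem provides a convex combination of the $h_k$ that is at most $\varepsilon$ on $J$. The same combination $y$ of the $y_k$ satisfies $\|y\|\le2$, $p_w(y)\le1+\varepsilon$ and $\langle y,x^*\rangle\ge c$. Thus $y/(1+\varepsilon)\in D_w$, and $S(D_w,x^*)\ge c/(1+\varepsilon)$. Now let $\varepsilon\to0$.

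*Proof of 3.* Write $w=\pi(\sigma)$, and let $x^*\in X^*$ extend $x_\sigma^*$. Since $b(w,\sigma)=1$, we have $S(D_w,x^*)\le1$. For $v\ne w$, choose a finite $s\preceq\sigma$ with $\psi_s(v)=0$. Then $p_v(x_s)=0$ by (4.5). So $2x_s\in D_v$, while $\langle2x_s,x^*\rangle=2$. ∎

These constructions give the classification.

**THEOREM 4.8.** *Let $X$ be a separable infinite-dimensional Banach space. Consider admissible pairs in $\Gamma(X)$ parametrised by $[0,1]$.*

1. *The failure sets of the pairs satisfying (1.4) everywhere are exactly the nowhere dense $F_\sigma$ sets.*
2. *The failure sets of the pairs satisfying (1.2) and (1.3) everywhere are exactly the meagre $F_\sigma$ sets.*
3. *The failure sets of the pairs satisfying (1.2) everywhere are exactly*
   - *the meagre $F_\sigma$ sets, if $X$ is reflexive;*
   - *the $F_\sigma$ sets, if $X$ is non-reflexive and $X^*$ is separable;*
   - *the analytic sets, if $X^*$ is non-separable.*

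*The classes in 2 and 3 are unchanged if (1.2) is omitted. Each set in 1 arises from $f_v=\delta_M$ and $g_v=\delta_{N_v}$, where $M$ and $N_v$ are closed subspaces with $M+N_v=X$. Each set in 2 and 3 arises from*
$$f_v=\delta_{A_1},\qquad g_v(x)=\delta_{A_2}(x+vz_1+v^2z_2), \tag{4.6}$$
*where $A_1,A_2$ are bounded closed convex sets and $z_1,z_2\in X$.*

PROOF: Apply Lemma 3.3 to $\operatorname{epi}(f_v+g_v)$ in $X\times\mathbb R$. The failure set is always analytic, and it is $F_\sigma$ when $X^*$ is separable. If (1.3) holds everywhere, it is a meagre $F_\sigma$ set, by Lemma 2.2(3). This covers reflexive $X$ and also pairs satisfying (1.4). For the latter the set is nowhere dense by Theorem 3.2. None of these arguments uses (1.2).

Conversely, the sets in 1 are obtained from Theorem 4.2, with $F=\overline E\cup\{0\}$.

For 2 and 3, apply Lemma 4.3 to the families of Lemmas 4.4, 4.5 and 4.7. In the last case, property 3 and Lemma 2.1 show that the discontinuities include all of $E$. The pair (4.6) is admissible, because translation is Hausdorff continuous and $f_v+g_v=\delta_{D_v}$. It satisfies (1.2) everywhere. In case 2 the set $A_1$ is compact, so (1.3) holds by Lemma 2.2(2). ∎

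**COROLLARY 4.9.** *Let $X$ be a separable infinite-dimensional Banach space, and consider the admissible pairs on $[0,1]$ that satisfy (1.2) everywhere.*

1. *$X$ is reflexive if and only if the sum of every such pair is slice continuous at some point.*
2. *$X^*$ is separable if and only if, for every such pair, there is a convergent sequence $v_n\to w$ with $v_n\ne w$ along which the sums slice converge to $f_w+g_w$.*

*When $X^*$ is non-separable, a pair with no such sequence can be chosen so that its sums are Mosco continuous everywhere.*

PROOF: Part 1 follows from Theorem 4.8.

If $X^*$ is separable, the slice topology is separable and metrisable [2]. The uncountable set $\{(v,f_v+g_v):v\in I\}$ then has a non-isolated point, which gives the required sequence.

If $X^*$ is non-separable, use Lemmas 4.7 and 4.3 with $E=I$. Property 3 of Lemma 4.7 excludes every such sequence. The family is lower continuous. By (4.2), a weak limit of points $x_n\in D_{v_n}$ with $v_n\to w$ lies in $D_w$. These two properties are Mosco continuity. ∎

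**REMARK 4.2.** The parabola in (4.6) cannot be replaced by a line. If the uniformly bounded sets $A_1\cap(A_2-vz)$ are nonempty for $v\in I$, then convexity of their graph makes them locally Lipschitz on $(0,1)$ in the Hausdorff metric.

**REMARK 4.3.** The Baire assumption in Theorem 3.2 and the separability in Theorem 4.8(2) are both needed. To see this, let $C_v^\gamma$ be closed convex subsets of $l^2$ containing $0$. In the Hilbert direct sum over $\gamma$, put
$$C_v=\{x:x_\gamma\in C_v^\gamma\text{ for all }\gamma\}.$$
Truncating $x$, or the functional in (2.1), to finitely many coordinates shows that $\{C_v\}$ is slice continuous wherever all its factors are. If one factor is not lower continuous at $w$, then neither is $\{C_v\}$.

First let $W=\mathbb Q\cap I=\{w_1,w_2,\dots\}$. In the $n$th summand use Theorem 4.2 with $F=\{w_1,\dots,w_n\}$ and $E=\{w_n\}$. At each parameter, all but finitely many of the $N_v^n$ equal $l^2$, so the two resulting subspaces sum to the whole space. The $n$th intersection fails to be lower continuous at $w_n$, even along rationals, because the function $r$ in (4.1) is continuous. So the failure set is all of $W$.

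Next let $W=I$, and let $E\subset I$ be any nonempty set. For each $\gamma\in E$, use the pair given by Lemmas 4.4 and 4.3 for the set $\{\gamma\}$. The direct sum satisfies (1.2) and (1.3) everywhere, and its failure set is $E$.

## 5. AN APPLICATION TO $l^1$ OPTIMISATION PROBLEMS

The control problems of [13, Section 5] minimise a performance measure $f$ over the intersection of a convex set and an affine subspace of $l^1$. When the constraints depend on a parameter, Theorem 3.2 gives a stability result that needs no assumption of finite codimension.

**COROLLARY 5.1.** *Let $\{C_v\}$ and $\{M_v\}$ be slice continuous families of nonempty closed convex sets in a Banach space, parametrised by a Baire space. Suppose that $\operatorname{cone}(C_v-M_v)$ is a closed subspace for every $v$. If $f$ is convex and Lipschitz with bounded level sets, then*
$$m(v)=\inf\{f(x):x\in C_v\cap M_v\}$$
*is continuous on a dense open set.*

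PROOF: By Theorem 3.2 it suffices to consider a point $w$ where $\{C_v\cap M_v\}$ is slice continuous. Lower continuity makes $m$ upper semicontinuous at $w$. If $c<m(w)$, the closed bounded convex set $\{f\le c\}$ is empty or at positive distance from $C_w\cap M_w$, because $f$ is Lipschitz. So $m(v)\ge c$ for $v$ near $w$. ∎

If the cone is merely dense, the conclusion can fail at every point, even for linear constraints that are continuous in operator norm. For $e=(e_0,e_1,\dots)\in l^1$, put
$$\Sigma e=\sum_ie_i,\qquad (\Delta e)_i=e_i-e_{i+1}.$$
With $a_n$ as in (4.4), define
$$q_v=\Big(a_1(v),\frac{a_2(v)}2,\frac{a_3(v)}3,\dots\Big),\qquad \Lambda_ve=\Delta e-(\Sigma e)\,q_v .$$
Since $\sum_{n\ge N}a_n(v)/n\le1/N$, the operators $\Lambda_v$ on $l^1$ are norm-continuous in $v\in I$.

Each $\Lambda_v$ has dense range. Indeed, suppose $y\in l^\infty$ annihilates the range, and put $y_{-1}=0$. Then $y_i-y_{i-1}=\langle q_v,y\rangle$ for all $i\ge0$, and boundedness forces $y=0$. Thus $C=l^1\times\{0\}$ and the graphs $M_v$ of the $\Lambda_v$ are slice continuous families of subspaces of $l^1\times l^1$, with $C+M_v$ dense for every $v$. Their intersection is $\ker\Lambda_v\times\{0\}$.

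Let $\eta_n$ have its first $n$ entries equal to $1/n$ and the others zero, and put $\xi_v=\sum_na_n(v)\eta_n$. Then
$$\xi_v\ge0,\qquad \Delta\xi_v=q_v,\qquad \Sigma\xi_v=1-\theta(v).$$
Since $\Delta$ is injective on $l^1$, the equation $\Lambda_ve=0$ is equivalent to $e=(\Sigma e)\xi_v$. So $\ker\Lambda_v$ is $\mathbb R\xi_v$ for irrational $v$, and $\{0\}$ for rational $v$. Consequently
$$\min\big\{\|e\|_1+2|1-\Sigma e|:\ \Lambda_ve=0\big\}=\begin{cases}1,&v\text{ irrational},\\ 2,&v\text{ rational}.\end{cases}$$
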